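# Kernel Spectra on the Sphere from the Mean Value Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Minh, Niyogi and Yao on the spectrum of the Gaussian kernel on the sphere. The eigenvalues are read off from a single Gaussian integral, without the Funk–Hecke formula, orthogonal polynomials, or any Bessel function identity. The same integral gives the spectrum of the polynomial kernel.

## 1 Introduction

The eigenvalues and eigenfunctions of a kernel determine its Mercer feature map and its effect as a smoother. For the Gaussian kernel on $S^{n-1}$ they were found by Minh, Niyogi and Yao ([7], Theorem 2), together with sharp bounds on the decay of the eigenvalues. This is the main theorem that we reprove.

The proof in [7] rests on three results about special functions. The Funk–Hecke formula turns each eigenvalue into an integral against a Legendre polynomial, Rodrigues' rule removes that polynomial, and an integral representation of $I_\nu$ evaluates what is left. The last two steps can be replaced by Bessel's differential equation, as in [5], at the price of a constant that must be found separately. A different route, through an extension of Pizzetti's formula [2], [3], [9], avoids Funk–Hecke. As presented in [9], it needs either the explicit harmonic components of a polynomial and a comparison of two inner products, or the formulas of Pizzetti and Hobson.

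None of this is needed. Our argument has three parts.

1. Averaging a harmonic polynomial against a Gaussian returns its value at the center. We write this identity in polar coordinates and compare Taylor coefficients. This one step shows that spherical harmonics are eigenfunctions and produces the eigenvalues, already in the form of the series that defines $I_\nu$.
2. The arithmetic–geometric mean inequality, applied to that series, shows that the eigenvalues decrease strictly for every bandwidth $\sigma$. In [7] this is proved for $\sigma\ge(2/n)^{1/2}$. The exact multiplicities follow, and so does the orthogonality of spherical harmonics.
3. The decay bounds come from the first term of the series and Stirling's formula. This step is the same as in [7].

The ingredients are classical. The Gaussian identity is the real form of Hecke's identity, whose proof by the mean value property is in [12], Chapter III. Passing between Gaussian and spherical integrals by homogeneity is a standard device, see [4]. The resulting moment formula, Lemma 1 below, is known by other methods, see [1] and equation (4.1) of [9]. The inequality $I_{\nu+1}<I_\nu$ is due to Soni [11]. What we contribute is the derivation, for which we know of no earlier source.

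**Notation:** Throughout, $n\ge2$ and $\mu$ is the uniform probability measure on $S^{n-1}\subset\mathbb R^n$. A continuous real symmetric kernel $K$ defines the self-adjoint operator $L_Kf(x)=\int K(x,t)f(t)\,d\mu(t)$ on $L^2_\mu(S^{n-1})$. The modified Bessel function is defined by
$$I_\nu(z)=\sum_{j\ge0}\frac{(z/2)^{\nu+2j}}{j!\,\Gamma(\nu+j+1)}.$$

## 2 Spectra on the Sphere $S^{n-1}$

**Definition 1 (Spherical Harmonics).** *We write $\mathcal Y_k(n)$ for the space of harmonic polynomials on $\mathbb R^n$ that are homogeneous of degree $k$, and identify them with their restrictions to $S^{n-1}$. The dimension $N(n,k)$ of this space is $1$ for $k=0$ and $\frac{(2k+n-2)(k+n-3)!}{k!\,(n-2)!}$ for $k\ge1$.*

### 2.1 The Gaussian Kernel

**Theorem 1.** *Let $\sigma>0$ and $K(x,t)=\exp(-\|x-t\|^2/\sigma^2)$. The eigenvalues of $L_K$ are*
$$\lambda_k=e^{-2/\sigma^2}\sigma^{n-2}\,\Gamma(\tfrac n2)\,I_{k+n/2-1}\!\left(\tfrac2{\sigma^2}\right),\qquad k\ge0.\tag{1}$$
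*They decrease strictly, and the eigenspace of $\lambda_k$ is $\mathcal Y_k(n)$, so its multiplicity is $N(n,k)$. For all $k\ge1$, and also for $k=0$ when $n\ge4$,*
$$\left(\frac{2e}{\sigma^2}\right)^k\frac{A_1}{(2k+n-2)^{k+\frac{n-1}2}}<\lambda_k<\left(\frac{2e}{\sigma^2}\right)^k\frac{A_2}{(2k+n-2)^{k+\frac{n-1}2}},\tag{2}$$
*with the constants of Remark 1.*

*Remark 1.* The constants are those of [7]:
$$A_1=e^{-1/12}A,\qquad A_2=e^{1/\sigma^4}A,\qquad A=\tfrac1{\sqrt\pi}\,e^{-2/\sigma^2}(2e)^{\frac n2-1}\Gamma(\tfrac n2).$$

*Remark 2.* In [7], (2) is stated without a range and proved for $k\ge1$. The two cases that we omit cannot be included. For $(n,k)=(2,0)$ the denominators vanish. For $(n,k)=(3,0)$ our proof still gives the upper bound, but the lower bound fails for large $\sigma$: it tends to $e^{5/12}/\sqrt2>1$, whereas $\lambda_0\le1$ because $K\le1$.

### 2.2 The Polynomial Kernel

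The next result is Theorem 3 of [7], where its proof is omitted. The case $n=3$ goes back to [10].

**Theorem 2.** *Let $d\ge1$ be an integer and $K(x,t)=(1+\langle x,t\rangle)^d$. The nonzero eigenvalues of $L_K$ are*
$$\lambda_k=\frac{B}{(d-k)!\,(k+d+n-2)!},\qquad 0\le k\le d.\tag{3}$$
*They decrease strictly, the eigenspace of $\lambda_k$ is $\mathcal Y_k(n)$, and*
$$\frac{B_1}{(k+d+n-2)^{2d+n-\frac32}}<\lambda_k<\frac{B_2}{(k+d+n-2)^{d+n-\frac32}},\tag{4}$$
*with the constants of Remark 3.*

*Remark 3.* Again the constants agree with [7]:
$$B=\frac{2^{d+n-2}\,d!\,\Gamma(d+\frac{n-1}2)\Gamma(\frac n2)}{\sqrt\pi},\qquad B_1=\frac{e^{2d+n-2}B}{2\pi e^{1/6}d^{d+\frac12}},\qquad B_2=\frac{e^{2d+n-2}B}{\sqrt2}.$$

## 3 Unboundedness of Normalized Eigenfunctions

Legendre polynomials can also be avoided in showing that normalized eigenfunctions are unbounded.

**Theorem 3.** *Let $n\ge3$, let $f:[-1,1]\to\mathbb R$ be continuous, and let $K(x,t)=f(\langle x,t\rangle)$. If $L_K$ has infinitely many nonzero eigenvalues, then corresponding orthonormal eigenfunctions $\phi_i$ can be chosen with $\sup_i\|\phi_i\|_\infty=\infty$.*

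*Remark 4.* This is Theorem 5 of [7] with the choice of eigenfunctions made explicit. Using surface measure, as is done there, only rescales the $\phi_i$ by a constant. The argument in [7] asserts the conclusion for every orthonormal basis of spherical harmonics. We do not claim this, and it conflicts with the recent preprint [6], which constructs uniformly bounded bases for all $n\ge4$.

## A Proofs of Results

We use two textbook facts. The first is the mean value property: if $h$ is harmonic on $\mathbb R^n$, then $\int h(y+rt)\,d\mu(t)=h(y)$ for all $y\in\mathbb R^n$ and $r>0$. The second, needed only for the bounds, is Stirling's formula ([8], 5.6.1): for $\nu>0$,
$$\Gamma(\nu+1)=\sqrt{2\pi}\,\nu^{\nu+\frac12}e^{-\nu+\theta},\qquad 0<\theta<\frac1{12\nu}.\tag{5}$$

### A.1 Proof of Theorem 1

**Lemma 1.** *Fix $Y\in\mathcal Y_k(n)$ and $x\in S^{n-1}$, and put $M_m=\frac{2^m}{m!}\int\langle x,t\rangle^mY(t)\,d\mu(t)$. Then*
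$$M_{k+2j}=\frac{\Gamma(\frac n2)}{j!\,\Gamma(k+j+\frac n2)}\,Y(x)\qquad(j\ge0),$$
*and all other $M_m$ vanish.*

*Proof.* Consider the Gaussian probability measure on $\mathbb R^n$, written in polar coordinates $u=rt$:
$$d\gamma(u)=\pi^{-n/2}e^{-\|u\|^2}du=\frac2{\Gamma(\frac n2)}\,r^{n-1}e^{-r^2}dr\,d\mu(t).$$
For real $s$, completing the square and then applying the mean value property gives
$$\int e^{2s\langle x,u\rangle}Y(u)\,d\gamma(u)=e^{s^2}\int Y(sx+u)\,d\gamma(u)=e^{s^2}s^k\,Y(x).$$
Expand both ends in powers of $s$. On the left we may integrate term by term, since the partial sums are dominated by $e^{2|s|\|u\|}|Y(u)|$. The $m$-th term is homogeneous of degree $m+k$ in $u$, and $2\int_0^\infty r^{m+k+n-1}e^{-r^2}dr=\Gamma(\frac{m+k+n}2)$. Hence
$$\sum_{m\ge0}\frac{\Gamma(\frac{m+k+n}2)}{\Gamma(\frac n2)}\,M_m\,s^m=\sum_{j\ge0}\frac{s^{k+2j}}{j!}\,Y(x).$$
Comparing coefficients proves the lemma. □

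*Proof (**of (1)**).* Put $a=1/\sigma^2$. On the sphere $K(x,t)=e^{-2a}e^{2a\langle x,t\rangle}$, and the exponential series converges uniformly. By Lemma 1, every $Y\in\mathcal Y_k(n)$ satisfies $L_KY(x)=e^{-2a}\sum_ma^mM_m=\lambda_kY(x)$, where
$$\lambda_k=e^{-2a}\,\Gamma(\tfrac n2)\sum_{j\ge0}c_{k,j},\qquad c_{k,j}=\frac{a^{k+2j}}{j!\,\Gamma(k+j+\frac n2)}.\tag{6}$$
By definition, the sum is $a^{1-n/2}I_{k+n/2-1}(2a)$. □

*Proof (**of monotonicity and multiplicities**).* Since
$$\frac{c_{k+1,j}^2}{c_{k,j}\,c_{k,j+1}}=\frac{j+1}{k+j+\frac n2}\le1,$$
we have $c_{k+1,j}\le\frac12(c_{k,j}+c_{k,j+1})$. Summing gives $\sum_jc_{k+1,j}\le\sum_jc_{k,j}-\frac12c_{k,0}$, so $\lambda_{k+1}<\lambda_k$.

The spaces $\mathcal Y_k(n)$ thus belong to distinct eigenvalues of a self-adjoint operator, so they are mutually orthogonal. Their span is dense (Lemma 2 below), and therefore
$$L^2_\mu(S^{n-1})=\bigoplus_{k\ge0}\mathcal Y_k(n).\tag{7}$$
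Hence there are no other eigenvalues, and the eigenspace of $\lambda_k$ is exactly $\mathcal Y_k(n)$. □

*Proof (**of (2)**).* As $k+\frac n2\ge1$, we have $c_{k,j}\le c_{k,0}\,a^{2j}/j!$, so
$$c_{k,0}<\sum_jc_{k,j}\le e^{a^2}c_{k,0}.$$
If $\nu=k+\frac n2-1$ is positive, then by (5) the first term of (6) equals
$$e^{-2a}\,\Gamma(\tfrac n2)\,\frac{a^k}{\Gamma(\nu+1)}=\frac{(2ea)^k\,A\,e^{-\theta}}{(2k+n-2)^{k+\frac{n-1}2}}.$$
The upper bound follows from $\theta>0$. In the stated range $\nu\ge1$, so $\theta<\frac1{12}$, which gives the lower bound. □

The density used above is standard, and is also taken for granted in [7]. For completeness we recall the usual argument ([13], Chapter IV).

**Lemma 2.** *The spaces $\mathcal Y_k(n)$ have the dimensions stated in Definition 1, and their span is dense in $L^2_\mu(S^{n-1})$.*

*Proof.* Let $\mathcal P_k$ be the space of homogeneous polynomials of degree $k$, with $\mathcal P_k=0$ for $k<0$. Declare the monomials $x^\alpha/\sqrt{\alpha!}$ orthonormal. Then $\partial_i$ is adjoint to multiplication by $x_i$, so $\sum_i\partial_i^2$ is adjoint to multiplication by $\|x\|^2$. Thus $\mathcal P_k=\mathcal Y_k(n)\oplus\|x\|^2\mathcal P_{k-2}$. The dimension formula follows from $\dim\mathcal P_k=\binom{k+n-1}{k}$. By induction, every polynomial agrees on the sphere with a sum of spherical harmonics, and polynomials are dense by the Weierstrass theorem. □

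### A.2 Proof of Theorem 2

For $Y\in\mathcal Y_k(n)$, the binomial theorem gives $L_KY(x)=\sum_{m\le d}\frac{d!}{2^m(d-m)!}M_m$. By Lemma 1 this vanishes if $k>d$. If $\ell=d-k\ge0$, it equals $\lambda_kY(x)$ with
$$\lambda_k=\frac{d!\,\Gamma(\frac n2)}{2^d}\sum_{0\le j\le \ell/2}\frac{2^{\ell-2j}}{(\ell-2j)!\,j!\,\Gamma(k+j+\frac n2)}.$$
Put $p=d+\frac n2-1$. Multiplied by $\Gamma(p+1)$, the sum becomes $\sum_j\binom p{\ell-j}\binom{\ell-j}j2^{\ell-2j}$. This is the coefficient of $z^\ell$ in $(1+z(2+z))^p=(1+z)^{2p}$. Hence
$$\lambda_k=\frac{d!\,\Gamma(\frac n2)}{2^d\,\Gamma(d+\frac n2)}\binom{2d+n-2}{d-k}.$$
The duplication formula $\Gamma(2p+1)=2^{2p}\,\Gamma(p+\frac12)\Gamma(p+1)/\sqrt\pi$ ([8], 5.5.5) turns this into (3). For $k<d$ we get $\lambda_{k+1}/\lambda_k=\frac{d-k}{d+k+n-1}<1$, and (7) then identifies the eigenspaces.

For the bounds, put $q=k+d+n-2$, so that $1\le d+n-2\le q\le2d+n-2$. By (5),
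$$(d-k)!\,q!\ \ge\ q!\ >\ \sqrt{2\pi}\;q^{d+n-\frac32}\,e^{-(2d+n-2)},$$
$$(d-k)!\,q!\ \le\ d!\,q!\ <\ 2\pi e^{1/6}\,d^{d+\frac12}\,q^{2d+n-\frac32}\,e^{-(2d+n-2)}.$$
Substituting in (3) gives (4), even with $B_2/\sqrt\pi$ in place of $B_2$. □

### A.3 Proof of Theorem 3

If $f$ is a polynomial, Lemma 1 shows that $L_K$ acts as a scalar on each $\mathcal Y_k(n)$. The same holds for continuous $f$, because uniform approximation of $f$ approximates $L_K$ in operator norm. By (7) and the hypothesis, the scalar is nonzero for infinitely many $k$.

For such a $k$, let $Y_1,\dots,Y_N$ be a real orthonormal basis of $\mathcal Y_k(n)$, where $N=N(n,k)$. The function $\sum_jY_j^2$ has mean $N$, so $\rho=(\sum_jY_j(x)^2)^{1/2}\ge\sqrt N$ at some point $x$. Then $\phi=\rho^{-1}\sum_jY_j(x)Y_j$ has norm one and $\phi(x)=\rho$. Extend $\phi$ to an orthonormal basis of $\mathcal Y_k(n)$. Since $N(n,k)\to\infty$ as $k\to\infty$ when $n\ge3$, the union of these bases is unbounded in the supremum norm. □
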